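# Classification with User-Level Local Differential Privacy: The Minimax Rate for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under user-level local differential privacy (LDP), each of $n$ users holds $m$ samples and releases one private message. For nonparametric classification with Hölder smoothness and a margin condition, the optimal rate has been reported to equal the item-level rate with $nm$ samples. We show that this claim fails in both directions, and we determine the minimax rate for every $n$, $m$, privacy level $\epsilon$ and number of rounds $r$. Our bounds match up to constants independent of $r$ when $\epsilon\le1$, and up to logarithmic factors when $\epsilon>1$. Unless $m$ is very large, even a non-interactive protocol is polynomially better than the item-level rate. With interaction, one user can be worth $m^2$ item-level samples. For $\epsilon\le1$, interaction is known to be useless at the item level. At the user level, in contrast, every additional round improves the exponent over a polynomial range of $m$, and $\Theta(\ln\ln(n\epsilon^2))$ rounds are necessary and sufficient for the best rate.

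## 1 Introduction

Differential privacy [1] limits what a released statistic reveals about an individual. In the local model, individuals randomize their own data, so no trusted server is needed [2]. A participant in a distributed learning system usually owns many samples. User-level LDP protects all of them at once.

The basic question is how $n$ users with $m$ samples each compare with $nm$ users with one sample each. For bounded mean estimation, distribution estimation and uniformity testing, the known results suggest that the two are equivalent unless $m$ is very large [3, 4, 5, 6]. Zhao et al. [3] brought this comparison to supervised learning. For nonparametric classification, they stated upper and lower bounds that both agree with the item-level rate of Berrett and Butucea [7].

In this paper, we determine the minimax rate for this problem, under the assumptions of [3]. It is not the item-level rate, and it depends on the number of rounds of interaction. Table 1 gives the two extreme cases.

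**Table 1.** Minimax rates for $\epsilon\le1$ and $N=n\epsilon^2\ge1$. The excess risk is the displayed resolution raised to the power $\beta(1+\gamma)$. Here $d$ is the dimension, $\beta$ the smoothness and $\gamma$ the margin exponent.

| Model | Resolution |
|---|---|
| Item-level, $nm$ samples, any number of rounds [7] | $(Nm)^{-\frac1{2d+2\beta}}$ |
| User-level, one round (this paper) | $\big(Nm^{1+\frac{\beta\gamma}{d+2\beta}}\big)^{-\frac1{2d+2\beta}}\vee N^{-\frac1{d-\beta\gamma}}$ |
| User-level, unlimited rounds (this paper) | $(Nm^2)^{-\frac1{2d+2\beta}}\vee(Nm)^{-\frac1{2d+2\beta-\beta\gamma}}\vee N^{-\frac1{d-\beta\gamma}}$ |

The gain comes from choice. Samples near the decision boundary are the useful ones, and they are rare. A user with one sample seldom has such a sample, but must add the full privacy noise anyway. A user with many samples can choose which ones to report. The user's own data locate the boundary roughly, and each round of interaction locates it better.

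Our contributions are the following.

- We give a screening and voting protocol for every $r$ and $\epsilon$. It loses no logarithmic factor when $\epsilon\le1$.
- We prove a matching lower bound for every $r$. The main tool is an information inequality that controls one private message even when the hard region is hidden from the server but partly visible to the user.
- We obtain the full phase diagram, including an infinite hierarchy of exponents indexed by the number of rounds. This corrects Theorems 9 and 10 of [3].

## 2 Related Work

**Item-level LDP.** Audibert and Tsybakov [8] found the non-private classification rate. Berrett and Butucea [7] found the locally private rate for $\epsilon\le1$ and showed that one round attains it. Later work treats metric space features [9], and servers that hold many records and protect each record separately [10].

**User-level LDP.** Acharya, Liu and Sun [4] study discrete distributions, and Canonne, Gentle and Singhal [6] study uniformity testing. Kent, Berrett and Yu [5] show that metric entropy limits the accuracy even when $m=\infty$. The last term of our rates is an instance of their barrier. Advantages of the user-level model were known for sparse means [5] and heavy-tailed means [3]. Under communication constraints, Yuan, Guo and Huang [11] obtain $L_2$ estimation rates for all local sample sizes, up to logarithmic factors. Their regimes parallel those of our function $\Phi(h,\rho)$ below at $\rho=1$, which is the case without localization.

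**Rounds of interaction.** Joseph, Mao and Roth [12] separate $r$ from $r+1$ rounds of LDP by a pointer chasing problem. Butucea, Rohde and Steinberger [13] separate interactive from non-interactive estimation of a quadratic functional. Refining a partition near the decision boundary is a standard idea in active learning [14, 15]. Jiang and Ma [16] use it in batched bandits and obtain a $\ln\ln$ law. In those models the learner is limited in what it may sample. Here the users see labels everywhere, and a message may be any private function of them, so a different lower bound is needed.

We also use several existing tools: thresholding a binomial count to one bit [4, 6], optimized unary encoding [17], Bessel-type bounds within Assouad's method [2, 18], and round elimination in the spirit of [19].

## 3 Preliminaries

Each of $n$ users holds $m$ independent copies of $(\mathbf X,Y)\in[0,1]^d\times\{-1,1\}$, independently of the other users. Let $f$ be the density of $\mathbf X$, and let $\eta(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$.

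**Definition 1.** A mechanism is user-level $\epsilon$-LDP if replacing the whole local dataset changes the probability of any output event by a factor of at most $e^\epsilon$. In each round of an *$r$-round protocol*, the server selects users who have not yet spoken and assigns such a mechanism to each. These choices may depend on earlier rounds and on public randomness. At the end, the server outputs a classifier $\hat g$.

Thus $r=1$ is the non-interactive model, and $r=\infty$ is the sequential model of [3].

**Assumption 1.** For some constants $C_a,C_b,f_L>0$:

(a) $\mathrm P(|\eta(\mathbf X)|<t)\le C_at^\gamma$ for every $t>0$;

(b) $|\eta(\mathbf x)-\eta(\mathbf x')|\le C_b\|\mathbf x-\mathbf x'\|_2^\beta$ on $[0,1]^d$;

(c) $f\ge f_L$ on $[0,1]^d$.

We write
$$\alpha=\beta\gamma,\qquad q=d+2\beta,\qquad p=2d+2\beta,$$
and assume $0<\beta\le1$, $0<\alpha\le1$ and $\alpha<d$. If $\alpha>1$, then $\eta$ cannot change sign [8].

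The excess risk is $R-R^*=\mathbb E[|\eta(\mathbf X)|\mathbf 1(\hat g(\mathbf X)\ne\operatorname{sign}\eta(\mathbf X))]$. Let $\mathcal E_r$ be its minimax value over $r$-round protocols and distributions satisfying Assumption 1.

We use $\wedge$ and $\vee$ for minimum and maximum. All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\beta,\gamma,C_a,C_b,f_L$. For a power of two $\ell\le1$, an *$\ell$-cell* is a dyadic cube of side $\ell$. If $\epsilon\le1$, put $\Lambda=\Lambda_\ell=1$. Otherwise put $\Lambda=\ln(enm)$ and $\Lambda_\ell=\ln(e/\ell)$.

Our rates are expressed through one function. With $\kappa=(e^\epsilon-1)(1-e^{-\epsilon})$, define
$$\Phi(h,\rho)=\frac1{mh^q}+\frac{1+m\rho}{\kappa m^2h^p}+\frac{\rho}{(1\vee\epsilon)h^q(1+mh^d)}.\tag{1}$$
It will be the number of users needed to reach resolution $h$ inside a known region of mass $\rho$. Its terms reflect sampling noise, privacy noise, and the limited information in one message. Set
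$$h_0=m^{-1/q},\qquad h_j=h_{j-1}\wedge\min\{h:\Phi(h,h_{j-1}^\alpha)\le n\},\qquad h_{\rm e}=\big(n(\epsilon^2\wedge\epsilon)\big)^{-\frac1{d-\alpha}},\tag{2}$$
and $h_\infty=\lim_jh_j$. Here $h_0$ is the resolution that one user reaches alone, and $h_{\rm e}$ is the entropy barrier.

The function $\Phi$ decreases in $h$ and increases in $\rho$. It changes by a bounded factor when its arguments do. Directly from (1),
$$\Phi(th,s\rho)\le st^{-q}\Phi(h,\rho)\quad(s,t\ge1),\qquad \Phi(h_0,h_0^\alpha)\asymp1+\frac{h_0^{\alpha-d}}{\epsilon^2\wedge\epsilon},\tag{3}$$
and $h_j\ge(nm)^{-1/q}$. If $n\le\Phi(h_0,h_0^\alpha)$, then $h_j=h_0$ for all $j$. Otherwise $h_j$ decreases strictly, and
$$\Phi(h_j,h_{j-1}^\alpha)=n\quad(j\ge1),\qquad\Phi(h_\infty,h_\infty^\alpha)=n.\tag{4}$$

## 4 Classification by Screening and Voting

We first handle points where $|\eta|$ has a given order of magnitude. Let $L=C_bd^{\beta/2}$ and $A=4L+6$.

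**Definition 2.** An *$\ell$-detector with error $\delta$* is a protocol that outputs $G:[0,1]^d\to\{-1,0,1\}$ such that, under Assumption 1, for every $\mathbf x$:

(i) $\mathrm P(G(\mathbf x)\eta(\mathbf x)<0)\le\delta$;

(ii) if $A\ell^\beta\le|\eta(\mathbf x)|\le2A\ell^\beta$, then $\mathrm P(G(\mathbf x)\ne\operatorname{sign}\eta(\mathbf x))\le\delta$.

Algorithm 1 takes powers of two $\ell_0\ge\dots\ge\ell_r$ with $h_0/2<\ell_0\le h_0$. In round $j$, write $\ell=\ell_j$ and
$$\delta_j=\frac{2^{j-r}}{16},\qquad\mu=1\wedge m\ell^d,\qquad\epsilon'=\epsilon\wedge\ln\frac e\mu,\qquad\vartheta=\frac1{e^{\epsilon'}+1}.$$
Let $t$ be the largest odd integer not exceeding $1\vee c_0m\ell^d$, where $c_0=A^{-2}\wedge(f_L/4)$. Let
$$S=\Big\lceil\frac{C_1m\ell_{j-1}^\alpha}{\delta_jt}\Big\rceil,\qquad n'=\Big\lceil\frac{C_1}{\delta_j^2m\ell^q}\Big(1+\frac1{\kappa\mu}\Big)\Big\rceil.$$
The constants $B,c_1,C_1$ are fixed in Appendix A.

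> **Algorithm 1: Detector under user-level $\epsilon$-LDP**
>
> Start with $\mathcal A_0=[0,1]^d$. For $j=1,\dots,r$:
>
> 1. **Assignment.** Put each $\ell$-cell of $\mathcal A_{j-1}$ on one of $S$ lists, independently and uniformly. Give each list to $n'$ distinct fresh users. Each user receives at most $\lfloor\epsilon/\epsilon'\rfloor$ lists.
> 2. **Screening.** Using the first $\lfloor m/2\rfloor$ local samples, a user *flags* every $\ell_0$-cell that is empty or has average label in $[-B\ell_0^\beta,B\ell_0^\beta]$.
> 3. **Voting.** An $\ell$-cell is *eligible* if it lies in a flagged cell and contains at least $t$ of the remaining samples. If exactly one cell $Q$ on a list is eligible, the user's ballot for that list is $(Q,y)$, where $y$ is the majority of the first $t$ such labels in $Q$. Otherwise there is no ballot.
> 4. **Privatization.** For each $Q$ on the list and each $y=\pm1$, the user releases an independent bit. Its mean is $1/2$ if $(Q,y)$ is the ballot, and $\vartheta$ otherwise.
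> 5. **Aggregation.** Let $\hat a_Q^y=(\text{average bit}-\vartheta)/(1/2-\vartheta)$ and $\hat u_Q=\hat a_Q^++\hat a_Q^-$. Call $Q$ *visible* if $\hat u_Q\ge c_1\mu$. In that case, clip $(\hat a_Q^+-\hat a_Q^-)/\hat u_Q$ to $[-1,1]$ and divide by $\sqrt t$ to get $\hat\eta_Q$.
> 6. **Refinement.** If $j<r$, let $\mathcal A_j$ be the union of the visible cells with $|\hat\eta_Q|\le3A\ell^\beta$.
>
> **Output:** $G=\operatorname{sign}\hat\eta_Q$ on the visible cells of round $r$ with $|\hat\eta_Q|>(L+1)\ell_r^\beta$, and $G=0$ elsewhere.

The server does not need to know which cells a user flagged. Screening changes how often a cell receives a ballot, but not the distribution of its sign.

**Proposition 1.** *Algorithm 1 is user-level $\epsilon$-LDP. It is an $\ell_r$-detector with error $1/4$, and its number of users is*
$$\lesssim\Lambda_{\ell_r}\sum_{j=1}^r8^{r-j}\,\Phi(\ell_j,\ell_{j-1}^\alpha).$$

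The final classifier runs detectors in parallel at all dyadic scales above the target resolution. At each point it follows the coarsest detector with a nonzero output.

**Theorem 1.** *There is a constant $C$ such that, for all $n,m\ge1$, $\epsilon>0$ and $r\in\{1,2,\dots,\infty\}$,*
$$\mathcal E_r\lesssim\Lambda^C(h_r\vee h_{\rm e})^{\beta(1+\gamma)}.$$

Both results are proved in Appendix A. No upper bound on $f$ is needed.

## 5 Minimax Lower Bound

**Theorem 2.** *Suppose that $f_L\le1$ and that $C_a$ is at least a constant depending on $d,\beta,\gamma,C_b$. There is a constant $C$ such that, for all $n,m\ge1$, $\epsilon>0$ and $r\in\{1,2,\dots,\infty\}$,*
$$\mathcal E_r\gtrsim\Lambda^{-C}\big(1\wedge(h_r\vee h_{\rm e})\big)^{\beta(1+\gamma)}.$$
*This holds even if $\mathbf X$ is known to be uniform.*

The proof is in Appendix B. The usual construction places random bumps in a known region, so it cannot distinguish one round from many. We place them in a random Cantor-like set with $r$ levels. Each active cell hides a small cluster of active cells of the next level. We show that after $j$ rounds, the transcript is nearly insensitive to the contents of a typical active cell of level $j$.

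## 6 Phase Transitions

For $\epsilon\le1$, the recursion (2) has a closed form.

**Theorem 3.** *Under the conditions of Theorem 2, let $\epsilon\le1$ and $N=n\epsilon^2\ge1$. Put $\lambda=\alpha/p$ and $h_*=(Nm)^{-1/(p-\alpha)}$. Uniformly over $r\in\{1,2,\dots,\infty\}$,*
$$\mathcal E_r\asymp\Big[(Nm^2)^{-1/p}\ \vee\ h_*^{1-\lambda^r}h_0^{\lambda^r}\ \vee\ N^{-1/(d-\alpha)}\Big]^{\beta(1+\gamma)}.$$

The proof is in Appendix C. For $m=N^a$ with fixed $a>0$, there are three phases.

*1) Few samples per user, $a<\alpha/(p-2\alpha)$.* A bounded number of rounds attains the item-level rate for $nm^2$ samples. One round does not.

*2) Intermediate, $\alpha/(p-2\alpha)\le a<q/(d-\alpha)$.* Here $\mathcal E_r/\mathcal E_\infty\asymp N^{c\lambda^r}$ for some $c=c(a)>0$, so every round improves the exponent. The ratio is bounded if and only if
$$r\ge\frac{\ln\ln N}{\ln(1/\lambda)}-O(1).$$

*3) Many samples per user, $a\ge q/(d-\alpha)$.* One round is optimal, and further samples do not help.

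For example, take $d=2$, $\beta=\gamma=1$ and $m=N$. The item-level excess risk is $N^{-2/3}$. The user-level excess risk is $N^{-3/4}$ with one round, $N^{-19/24}$ with two, and $N^{-4/5}$ in the limit.

**Remark 1.** If $0<a<(q+\alpha)/(d-\alpha)$, one round is polynomially better than the item-level rate, contrary to Theorem 10 of [3]. That proof applies a localized Pinsker inequality to two $m$-fold product measures, as if they differed on an event of probability $l^d$, the volume of one bin. They differ on an event of probability $1-(1-l^d)^m$.

If $a>(q+\alpha)/(d-\alpha)$, every protocol is polynomially worse than the item-level rate, contrary to Theorem 9 of [3]. That proof bounds the first-stage failure probability using all $n$ users, although each coefficient is estimated by one small group.

**Remark 2.** Interaction also matters for large $\epsilon$. Let $h=(nm)^{-1/q}$ be the non-private resolution, and suppose $mh^\alpha\le1$. If $\epsilon\ge\ln(enm)$, then $\Phi(h,h^\alpha)\lesssim n$ and $h_{\rm e}\le h$. Interactive protocols therefore attain the non-private rate up to logarithmic factors. The last term of $\Phi(h,h_0^\alpha)$ shows that one round needs $\epsilon\gtrsim m^{1-\alpha/q}$ for this, again up to logarithmic factors.

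## 7 Conclusion

We have determined the minimax rate of nonparametric classification under user-level LDP for every number of rounds. The total sample size does not describe the problem. A user's samples also help decide what to report, and each round makes that decision more effective.

**Limitations:** Logarithmic gaps remain for $\epsilon>1$. The protocol uses the parameters in Assumption 1. We do not treat $\beta>1$, the endpoint $d=\beta\gamma=1$, or users who speak more than once.

## Appendix A. Upper Bound

Fix a constant $k>2\vee\gamma$. Summing Assumption 1(a) over dyadic ranges of $|\eta|$ gives
$$\mathbb E\big[1\wedge(s/|\eta(\mathbf X)|)^k\big]\lesssim s^\gamma\qquad(s>0).\tag{5}$$
For an $\ell$-cell $Q$, let $\eta_Q=\mathbb E[Y\mid\mathbf X\in Q]$. Then $|\eta(\mathbf x)-\eta_Q|\le L\ell^\beta$ on $Q$.

### A.1 Privacy Guarantee

Changing a user's data changes the means of at most two bits per list. The likelihood ratio for one list is therefore at most $\frac{1/2}{\vartheta}\cdot\frac{1-\vartheta}{1/2}=e^{\epsilon'}$. A user receives at most $\epsilon/\epsilon'$ lists, so the whole message is $\epsilon$-LDP.

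### A.2 Analysis of Screening

Let $\pi(\mathbf x)$ be the probability that a user flags the $\ell_0$-cell containing $\mathbf x$. Define the measure $\nu(d\mathbf x)=\pi(\mathbf x)f(\mathbf x)d\mathbf x$.

**Lemma 1.** *For a large enough constant $B$, we have $\pi(\mathbf x)\ge1/2$ whenever $|\eta(\mathbf x)|\le2A\ell_0^\beta$. Moreover, $\nu([0,1]^d)\lesssim\ell_0^\alpha$.*

*Proof.* Take $B\ge6A$. If $B\ell_0^\beta\ge1$, then $\pi\equiv1$ and $\ell_0\gtrsim1$, so both claims hold. This includes the case $m=1$.

Otherwise, let $Q$ be the $\ell_0$-cell of $\mathbf x$. The number $K$ of screening samples in $Q$ is binomial, with mean at least $f_Lm\ell_0^d/3\gtrsim\ell_0^{-2\beta}$. For $0<s\le1$, Hoeffding's inequality conditional on $K$ gives
$$\mathrm P\Big(\Big|\sum_{\mathbf X_i\in Q}(Y_i-\eta_Q)\Big|\ge sK\Big)\le2\,\mathbb Ee^{-Ks^2/2}\le2e^{-cs^2/\ell_0^{2\beta}},$$
where $c$ does not depend on $B$.

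If $|\eta(\mathbf x)|\le2A\ell_0^\beta$, then $|\eta_Q|\le B\ell_0^\beta/2$. Taking $s=B\ell_0^\beta/2$ gives $1-\pi(\mathbf x)\le2e^{-cB^2/4}\le1/2$ for large $B$.

If $|\eta(\mathbf x)|\ge4B\ell_0^\beta$, flagging requires a deviation with $s=|\eta(\mathbf x)|/2$. Hence $\pi(\mathbf x)\lesssim1\wedge(\ell_0^\beta/|\eta(\mathbf x)|)^k$ for every $\mathbf x$. Now apply (5). ∎

### A.3 Analysis of Voting

Fix round $j$, and condition on the earlier rounds and on the lists. For a listed cell $Q$, let $u_Q$ be the probability that a user holding its list casts a ballot for $Q$. The choice of $t$ and the bound $m\ell^q\le1$ give
$$t\mu\asymp m\ell^d,\qquad t\ell^{2\beta}\le1.$$

Let $m_Q$ count the user's voting samples in $Q$. Its mean is at least $f_Lm\ell^d/2$. If $t=1$, then $\mathrm P(m_Q\ge t)\ge1-e^{-f_Lm\ell^d/2}$. If $t\ge3$, the mean is at least $2t$, and Chebyshev's inequality gives $\mathrm P(m_Q\ge t)\ge1/3$. We can therefore fix a constant $c_1\le1/2$ such that
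$$\mathrm P(m_Q\ge t)\ge8c_1\mu.\tag{6}$$

Let $g_t(y)$ be the mean of the majority of $t$ independent signs with mean $y$. Put $\tilde\eta_Q=g_t(\eta_Q)/\sqrt t$. This has the sign of $\eta_Q$, and
$$\tfrac13\big(|\eta_Q|\wedge A\ell_0^\beta\big)\le|\tilde\eta_Q|\le|\eta_Q|.\tag{7}$$
For $t=1$ this is immediate. For $t>1$ it follows from Lemma 5, since $t\le(A\ell_0^\beta)^{-2}$.

**Lemma 2.** *If $C_1$ is large enough, there is a random variable $\zeta_Q\ge0$ with $\|\zeta_Q\|_k\le\delta_j\ell^\beta$ such that:*

*(1) if $Q$ is visible, then $|\hat\eta_Q-\tilde\eta_Q|\le\zeta_Q$;*

*(2) if $u_Q\ge2c_1\mu$ and $\zeta_Q<\ell^\beta$, then $Q$ is visible.*

*Proof.* Let $a^\pm$ be the probabilities of the ballots $(Q,\pm1)$. Eligibility depends only on the screening samples and on which cells contain the voting samples. Given this information, the voting labels in $Q$ are independent with mean $\eta_Q$. Thus
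$$a^++a^-=u_Q,\qquad a^+-a^-=g_t(\eta_Q)u_Q.$$

Put $\bar u=u_Q\vee\mu$ and $\xi=(|\hat a_Q^+-a^+|+|\hat a_Q^--a^-|)/\bar u$. Let $\tau=1/2-\vartheta$, and let $\kappa'$ be the value of $\kappa$ at $\epsilon'$. Direct calculation gives
$$\vartheta/\tau^2\le8/\kappa',\qquad1/\tau\le1/\tau^2=4+16/\kappa',\qquad1/\kappa'\le1/\kappa+\mu.$$
Each bit count is binomial with parameters $n'$ and $\vartheta+\tau a^\pm$. By Rosenthal's inequality, a binomial variable $W$ satisfies $\|W-\mathbb EW\|_k\lesssim\sqrt{\mathbb EW}+1$. Consequently,
$$\|\xi\|_k\lesssim\sqrt V+V,\qquad V:=\frac{1+1/(\kappa\mu)}{n'\mu}\lesssim\frac{\delta_j^2t\ell^{2\beta}}{C_1}.$$
So $\zeta_Q=2\xi/(c_1\sqrt t)$ has the required norm for large $C_1$.

For (1), first suppose $\xi\le1/2$. Then $\hat u_Q\ge c_1\bar u$: this follows from visibility if $\bar u=\mu$, and from $\hat u_Q\ge u_Q/2$ otherwise. Also,
$$|\hat a_Q^+-\hat a_Q^--g_t(\eta_Q)\hat u_Q|\le2\xi\bar u.$$
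The ratio in step 5 therefore has error at most $2\xi/c_1$. If $\xi>1/2$, clipping bounds the error by $2\le2\xi/c_1$.

For (2), $\zeta_Q<\ell^\beta$ implies $\xi<c_1/2$. Hence $\hat u_Q\ge u_Q-c_1\bar u/2\ge c_1\mu$. ∎

For an unlisted cell, set $\zeta_Q=0$.

### A.4 Proof of Proposition 1

**Mass of the retained region.** We claim that
$$\mathbb E\nu(\mathcal A_j)\lesssim\ell_j^\alpha\qquad(0\le j<r).\tag{8}$$
Lemma 1 covers $j=0$. For $j\ge1$, let $Q$ be the $\ell_j$-cell of $\mathbf x$. If $\mathbf x\in\mathcal A_j$, Lemma 2 gives $|\tilde\eta_Q|\le3A\ell_j^\beta+\zeta_Q$. By (7), this implies $|\eta(\mathbf x)|\wedge\ell_0^\beta\lesssim\ell_j^\beta+\zeta_Q$. Markov's inequality yields
$$\mathrm P(\mathbf x\in\mathcal A_j)\lesssim\Big[1\wedge\big(\ell_j^\beta/|\eta(\mathbf x)|\big)^k\Big]+(\ell_j/\ell_0)^{\beta k}.$$
Integrate against $\nu$. The first term contributes $O(\ell_j^\alpha)$ by (5). So does the second, by Lemma 1 and $\beta k>\alpha$. The constant in (8) does not depend on $C_1$ once Lemma 2 applies.

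**Property (i).** Let $Q$ be the $\ell_r$-cell of $\mathbf x$. With probability at least $1-\delta_r$, we have $\zeta_Q<\ell_r^\beta$. If also $G(\mathbf x)\ne0$, then $G(\mathbf x)\tilde\eta_Q>L\ell_r^\beta$. By (7), $G(\mathbf x)\eta_Q>L\ell_r^\beta$, and so $G(\mathbf x)\eta(\mathbf x)>0$.

**Property (ii).** Suppose $A\ell_r^\beta\le|\eta(\mathbf x)|\le2A\ell_r^\beta$. In round $j$, let $Q$ be the cell of $\mathbf x$. Let $W_j$ be the $\nu$-mass of the other cells on its list, with $W_j=0$ if $Q$ is unlisted. Since $\mathbb EW_j\le\mathbb E\nu(\mathcal A_{j-1})/S$, (8) gives $\mathrm P(mW_j/t>1/4)\le\delta_j$ for large $C_1$. Thus, with probability at least $1-2\sum_j\delta_j\ge3/4$,
$$mW_j/t\le1/4\quad\text{and}\quad\zeta_Q<\ell_j^\beta\qquad\text{in every round.}\tag{9}$$

Assume (9), and suppose inductively that $\mathbf x\in\mathcal A_{j-1}$. For $Q'\ne Q$, the conditional mean $\mathbb E[m_{Q'}\mid m_Q]$ decreases in $m_Q$. Therefore
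$$\mathrm P(m_Q\ge t,\ m_{Q'}\ge t)\le\frac{\mathbb E[m_{Q'}\mathbf 1(m_Q\ge t)]}t\le\mathrm P(m_Q\ge t)\,\frac{m\,\mathrm P(\mathbf X\in Q')}t.$$
Screening is independent of these counts. A union bound over the other cells on the list, together with Lemma 1 and (6), gives
$$u_Q\ge\mathrm P(m_Q\ge t)\big(\pi(\mathbf x)-mW_j/t\big)\ge2c_1\mu.$$
So $Q$ is visible, and $|\hat\eta_Q|\le(2A+L+1)\ell_j^\beta\le3A\ell_j^\beta$. Hence $\mathbf x\in\mathcal A_j$ if $j<r$.

In round $r$, we have $|\eta_Q|\ge(A-L)\ell_r^\beta$. By (7), $|\tilde\eta_Q|\ge(L+2)\ell_r^\beta$, with the sign of $\eta(\mathbf x)$. Thus $G(\mathbf x)$ is correct.

**Number of users.** Put $b=\lfloor\epsilon/\epsilon'\rfloor$ and $\rho=\ell_{j-1}^\alpha\ge\ell^d$. Round $j$ uses
$$n'\lceil S/b\rceil\lesssim\frac{\delta_j^{-3}}{m\ell^q}\Big(1+\frac1{\kappa\mu}\Big)\Big(1+\frac{\rho\mu}{b\ell^d}\Big)$$
users. Expand the product and use
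$$b\ge1,\qquad b\gtrsim\frac{1\vee\epsilon}{\Lambda_\ell},\qquad\frac1\mu\le\frac{1+m\rho}{m\ell^d},\qquad\frac{\mu}{m\ell^d}\le\frac2{1+m\ell^d}.$$
The result is $O(8^{r-j}\Lambda_\ell\Phi(\ell,\rho))$. ∎

### A.5 Proof of Theorem 1

It suffices to treat finite $r$, since the constants will not depend on $r$. Put $\bar h=h_r\vee h_{\rm e}$ and $D=16^{1/(q-\alpha)}$.

**One scale.** Let $\ell=T\bar h\le1$ be a power of two, with $T\ge1$. Note that $\Lambda_\ell\lesssim\Lambda$. We construct an $\ell$-detector with error $1/4$ and at most $r$ rounds, whose number of users is
$$\lesssim\Lambda\big(nT^{\alpha-d}+\mathbf 1(\epsilon>1)\big).\tag{10}$$

If $\ell>h_0/2$, each user keeps only $m'=m\wedge\lfloor\ell^{-q}\rfloor$ samples. Then $\ell\le(m')^{-1/q}<2\ell$. Apply Proposition 1 with $m'$, one round, and $\ell_0=\ell_1=\ell$. By (3), the cost is $O(\Lambda(1+\ell^{\alpha-d}/(\epsilon^2\wedge\epsilon)))$. The second term dominates when $\epsilon\le1$, and (10) follows.

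If $\ell\le h_0/2$, then (4) holds. Put $T_j=(\ell/h_r)D^{r-j}$ and $s_j=T_jh_j$. This sequence decreases from $s_0\ge h_0$ to $s_r=\ell$. Let $\ell_0$ be the power of two in $(h_0/2,h_0]$, and let $i$ be the last index with $s_i\ge\ell_0$. Use the scale $\ell_0$, followed by $s_{i+1},\dots,s_r$ rounded down to powers of two. By (3) and (4),
$$8^{r-j}\Phi(s_j,s_{j-1}^\alpha)\le8^{r-j}T_j^{-q}T_{j-1}^\alpha n\le D^\alpha2^{j-r}T^{\alpha-q}n.$$
Summing over $j$ proves (10).

**All scales.** Let $T=C'\Lambda^{1/(d-\alpha)}$ for a large constant $C'$. Let $\ell^{(0)}$ be the power of two in $[T\bar h,2T\bar h)$. If $\ell^{(0)}>1$, the theorem is trivial.

Otherwise, for every $\ell^{(i)}=2^i\ell^{(0)}\le1$, run $O(i+1)$ independent $\ell^{(i)}$-detectors on disjoint users. At each point, output a sign if more than half of them give it, and output zero otherwise. By Hoeffding's inequality, this is a detector with error $e_i=2^{-i(\beta+\alpha+1)}$. All detectors run in parallel. By (10), they use at most
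$$n/2+C''\Lambda^3\mathbf 1(\epsilon>1)$$
users. This is at most $n$ if $\epsilon\le1$ or $n\ge2C''\Lambda^3$.

Let $\hat g$ follow the coarsest nonzero detector, with $\hat g=1$ if there is none. If $|\eta(\mathbf x)|\ge A(\ell^{(0)})^\beta$, then condition (ii) applies to $\mathbf x$ at some scale $\ell^{(i)}$. A mistake requires that this detector fail, or that a coarser one give the wrong sign. This has probability at most $2e_i$. By Assumption 1(a),
$$R-R^*\lesssim(\ell^{(0)})^{\beta+\alpha}\Big(1+\sum_i2^{i(\beta+\alpha)}e_i\Big)\lesssim(T\bar h)^{\beta(1+\gamma)}.$$

**Very few users.** It remains to treat $\epsilon>1$ and $n<J:=\lceil2C''\Lambda^3\rceil$. Here $h_r\ge h_0J^{-1/q}$, so it is enough to reach $h_0\vee h_{\rm e}$ up to a power of $J$. This is trivial if $m<J$.

Otherwise, let each user act as $J$ virtual users, each with $\lfloor m/J\rfloor$ separate samples and budget $\epsilon/J$. This increases $h_0$ and $h_{\rm e}$ by at most a power of $J$. The one-round result proved above applies to the virtual users and gives the claim. ∎

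## Appendix B. Lower Bound

In this appendix, $\mathbf X$ is uniform. We write $\mathbb{TV}$ for total variation distance and $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Recall that $H$ is a metric and $\mathbb{TV}\le\sqrt2H$. The quantity $H^2$ is jointly convex and subadditive over products. It is bounded by both the $\chi^2$ and Kullback–Leibler divergences.

### B.1 Information in One Message

For a fixed $\epsilon$-LDP mechanism, let $P_g$ and $M_g$ be the laws of the local dataset and of the message when the regression function is $g$.

**Lemma 3.** *There is a constant $C_2\ge1$ with the following property. Let $\ell\le\bar\ell\le h_0(C_2\Lambda_\ell)^{-1/\beta}$, where $\ell$ and $\bar\ell$ are powers of two. Let $\mathcal C$ be a family of $\ell$-cells of total volume $\rho>0$. Write $\bar Q$ for the $\bar\ell$-cell containing $Q$. Suppose that $\eta$ and $a_Q,b_Q$, for $Q\in\mathcal C$, take values in $[-1/2,1/2]$ and satisfy*
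$$|a_Q-\eta|\vee|b_Q-\eta|\le\bar\ell^\beta\mathbf 1_{\bar Q},\qquad|a_Q-b_Q|\le\ell^\beta\mathbf 1_Q.$$
*Then every user-level $\epsilon$-LDP mechanism satisfies*
$$\mathcal H:=\frac1{|\mathcal C|}\sum_{Q\in\mathcal C}H^2(M_{a_Q},M_{b_Q})\lesssim\frac{\Lambda_\ell}{\Phi(\ell,\rho)}.$$

The pairs $(a_Q,b_Q)$ may have different backgrounds inside the larger cells. This is what allows us to hide the location of $Q$.

*Proof.* It suffices to prove four bounds:
$$\mathcal H\lesssim m\ell^q,\qquad\mathcal H\lesssim\kappa m^2\ell^p,\qquad\mathcal H\lesssim\frac{\kappa m\ell^p}\rho,\qquad\mathcal H\lesssim\frac{\Lambda_\ell(1\vee\epsilon)\ell^q(1+m\ell^d)}\rho.$$

**First bound.** One sample has squared Hellinger distance $O(\int(a_Q-b_Q)^2)=O(\ell^q)$. Apply subadditivity and data processing.

**Second bound.** Let $w_z$ be the density of the message at $z$ with respect to $M_\eta$, viewed as a function of the dataset. Let $\underline w_z$ be its essential infimum. Privacy gives $\underline w_z\le w_z\le e^\epsilon\underline w_z$. Since $\mathbb E_\eta w_z=1$, we also have $\underline w_z\ge e^{-\epsilon}$.

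Put $v=\mathbb{TV}(P_{a_Q},P_{b_Q})\le m\ell^{d+\beta}$. The two message densities differ by at most $(e^\epsilon-1)\underline w_zv$, and both are at least $\underline w_z$. All output laws of the mechanism share a component of mass $e^{-\epsilon}$, so $\mathbb{TV}(M_{a_Q},M_{b_Q})\le(1-e^{-\epsilon})v$. Hence $\chi^2(M_{a_Q}\|M_{b_Q})\le2\kappa v^2$.

**Third bound.** Let $\mathcal L_g=dP_g/dP_\eta$, and define $\langle g,g'\rangle=\int gg'/(1-\eta^2)$. Independence of the samples gives
$$\mathbb E_\eta[\mathcal L_g\mathcal L_{g'}]=F(\langle g-\eta,g'-\eta\rangle),\qquad F(s)=(1+s)^m.$$
Let $\psi_Q=\mathcal L_{a_Q}-\mathcal L_{b_Q}$, and let $\mathbf G$ be the Gram matrix of these functions in $L_2(P_\eta)$. Then
$$\mathbf G_{QQ'}=F(s_0+s_1+s_2+s_3)-F(s_0+s_1)-F(s_0+s_2)+F(s_0),$$
where
$$s_0=\langle b_Q-\eta,b_{Q'}-\eta\rangle,\qquad s_1=\langle a_Q-b_Q,b_{Q'}-\eta\rangle,$$
$$s_2=\langle b_Q-\eta,a_{Q'}-b_{Q'}\rangle,\qquad s_3=\langle a_Q-b_Q,a_{Q'}-b_{Q'}\rangle.$$
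Each $|s_i|$ is at most $\frac43\bar\ell^q\le\frac4{3m}$. On $[-6/m,6/m]$, we have $|F'|\lesssim m$ and $|F''|\lesssim m^2$. Therefore
$$|\mathbf G_{QQ'}|\lesssim m|s_3|+m^2|s_1s_2|\lesssim m\ell^q\,\mathbf 1(Q=Q')+m^2\ell^p\bar\ell^{2\beta}\,\mathbf 1(\bar Q=\bar Q').$$
At most $(\bar\ell/\ell)^d$ cells lie in one larger cell. Summing a row gives
$$\|\mathbf G\|_{\rm op}\lesssim m\ell^q(1+m\bar\ell^q)\lesssim m\ell^q.$$

A variable with mean $1$ and range $[x,y]$ has variance at most $(y-1)(1-x)$. Thus $\operatorname{Var}_\eta(w_z)\le(e^\epsilon-1)\underline w_z(1-e^{-\epsilon})=\kappa\underline w_z$. Since $\mathbb E_\eta\psi_Q=0$,
$$\sum_Q\chi^2(M_{a_Q}\|M_{b_Q})\le\int\frac{\sum_Q(\mathbb E_\eta[w_z\psi_Q])^2}{\underline w_z}\,M_\eta(dz)\le\kappa\|\mathbf G\|_{\rm op}.$$
Divide by $|\mathcal C|=\rho\ell^{-d}$.

**Fourth bound.** For $\epsilon\le1$, this follows from the third bound. Let $\epsilon>1$.

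By a Chernoff bound and a union bound, the following event has probability at least $1-\ell^q$ for a suitable constant $C$. Every $\ell$-cell contains at most $K=C(m\ell^d+\Lambda_\ell)$ features, and every $\bar\ell$-cell contains at most $C(m\bar\ell^d+\Lambda_\ell)$. The complement contributes at most $\ell^q$ to $\mathcal H$. By convexity, we may fix features in this event.

Let $Z$ be the message and let $\theta^0=(\eta(\mathbf X_i))_{i\le m}$. Under the label means $\theta^0$, define
$$I_i=\mathbb E_J\,I(Y_i;Z\mid Y_J),$$
where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information and $J$ is a uniform subset of $\{1,\dots,m\}\setminus\{i\}$.

The labels are independent, so $I(Y_i;Z\mid Y_J)$ increases with $J$. Give the labels independent uniform times in $[0,1]$, and apply the chain rule in that order. With probability $1/2$, label $i$ comes after time $1/2$. The other labels before time $1/2$ form a uniform subset. Hence
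$$\sum_iI_i\le2I(Y_1,\dots,Y_m;Z)\le2\epsilon.\tag{11}$$

Move from the label means of $a_Q$ to those of $b_Q$ one coordinate at a time. There are at most $K$ steps. Every intermediate vector $\theta$ satisfies
$$\|\theta-\theta^0\|_2^2\le C(m\bar\ell^d+\Lambda_\ell)\bar\ell^{2\beta}\le\frac{2C}{C_2^2\Lambda_\ell}.\tag{12}$$

Consider a step from $\theta$ to $\theta'$ at coordinate $i$. We can generate the other labels as follows. Draw $J$, use the means $2\theta-\theta^0$ on $J$, and use $\theta^0$ outside $J$. These are valid means by (12), for large $C_2$.

Given $J$ and $Y_J=y$, let $M_\pm$ be the laws of $Z$ when $Y_i=\pm1$. They are the same as under $\theta^0$. Under $\theta$ and $\theta'$, the conditional laws of $Z$ are mixtures of $M_+$ and $M_-$, with weights in $[1/4,3/4]$ that differ by at most $\ell^\beta$. Their squared Hellinger distance is thus
$$\lesssim\ell^{2\beta}\int\frac{(dM_+-dM_-)^2}{dM_++dM_-}\lesssim\ell^{2\beta}H^2(M_+,M_-)\lesssim\ell^{2\beta}I(Y_i;Z\mid Y_J=y).$$
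The last step uses the triangle inequality through the mixture under $\theta^0$.

It remains to change the law of $Y_J$ back to $\theta^0$. Its log-likelihood ratio is at most
$$\sum_{l\in J}\frac{2(\theta_l-\theta^0_l)Y_l}{1+\theta^0_lY_l}.$$
Under the means $2\theta-\theta^0$, this sum has expectation at most $6\|\theta-\theta^0\|_2^2$. Its terms are bounded by $4|\theta_l-\theta^0_l|$. By (12) and Hoeffding's inequality, it exceeds $1$ with probability at most $\ell^q$ when $C_2$ is large.

The information in one label is at most $\ln2$. By convexity, the step at $i$ therefore has squared Hellinger distance $O(\ell^{2\beta}(I_i+\ell^q))$. Each coordinate belongs to at most one $Q$. The triangle inequality, Cauchy–Schwarz and (11) now give, conditionally on the features,
$$\sum_QH^2(M_{a_Q},M_{b_Q})\lesssim K\ell^{2\beta}\sum_{i=1}^m(I_i+\ell^q)\lesssim K\ell^{2\beta}\epsilon.$$
Dividing by $\rho\ell^{-d}$ completes the proof. ∎

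### B.2 Construction of the Prior

Let $r\ge0$. Take powers of two $1\ge\ell_0>\dots>\ell_r$ with $\ell_{j-1}/\ell_j\ge4^{d/\alpha}$. Define
$$\rho_j=2^{-d\lfloor(\alpha/d)\log_2(1/\ell_j)\rfloor}\in[\ell_j^\alpha,2^d\ell_j^\alpha],\qquad v_j=\ell_{j-1}(\rho_j/\rho_{j-1})^{1/d}.$$
Then $v_j$ is a power of two, and $\ell_j\le v_j\le\ell_{j-1}/4$. The *core* of a cell is the concentric cube of half its side.

The active cells of level $0$ are the $\ell_0$-cells in $[0,\rho_0^{1/d}]^d$. Each active cell of level $j-1$ chooses a uniform $v_j$-cell in its core. The $\ell_j$-cells in the chosen cube are active at level $j$. Each active cell of level $r$ chooses a uniform sign. All choices are independent, and $\omega$ denotes their collection.

Let $U_j$ be the union of the active cells of level $j$. Its volume is $\rho_j$. Let $\Gamma$ be the union of the boundaries of the active cells of level $r$. Let $\sigma(\mathbf x)$ be the chosen sign on $U_r$, and $1$ elsewhere. With distances in the supremum norm, define
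$$\varphi(\mathbf x)=\operatorname{dist}(\mathbf x,\Gamma)\wedge\min_{0\le j<r}\Big(\frac{\ell_j}4+\operatorname{dist}(\mathbf x,U_j)\Big),\qquad\eta_\omega=\frac{1\wedge C_b}2\,\sigma\varphi^\beta.$$

**Lemma 4.** *Under the conditions of Theorem 2, every $\eta_\omega$ satisfies Assumption 1 and $|\eta_\omega|\le1/2$. If $Q$ is active at level $j$, then $|\eta_\omega|\le\ell_j^\beta/2$ on $Q$. Changing the choices of $Q$ and its descendants does not change $\eta_\omega$ outside $Q$.*

*Proof.* The size bounds follow from $\varphi\le1$ everywhere and $\varphi\le\ell_j$ on $U_j$.

If $j=r$, only the sign on $Q$ can change. If $j<r$, all descendants lie in the core of $Q$. Their distance from any $\mathbf x\notin Q$ is at least $\ell_j/4+\operatorname{dist}(\mathbf x,U_j)$, so they do not affect $\varphi(\mathbf x)$.

The function $\varphi$ is $1$-Lipschitz, and it vanishes wherever $\sigma$ changes. This gives Assumption 1(b).

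For Assumption 1(a), it suffices to show that $\{\varphi<s\}$ has volume $O(s^\alpha)$ for $s\le1$. If $s\le\ell_r$, this set lies within distance $s$ of $\Gamma$. Its volume is $O(\rho_rs/\ell_r)=O(s^\alpha)$, because $\alpha\le1$.

Otherwise, let $j$ be the first index with $\ell_j/4<s$. The set lies within distance $s$ of $U_j$. If $j=0$, its volume is $O(\rho_0+s^d)=O(s^\alpha)$. If $j\ge1$, then $s\le\ell_{j-1}$, and its volume is at most
$$\rho_{j-1}\ell_{j-1}^{-d}(v_j+2s)^d\lesssim\rho_j+\ell_{j-1}^{\alpha-d}s^d\lesssim s^\alpha.\qquad∎$$

### B.3 Proof of Theorem 2

We bound the Bayes risk under these priors, so the public randomness may be fixed. The sets $U_0,\dots,U_r$ determine $|\eta_\omega|$. Moreover, $|\eta_\omega|\gtrsim\ell_r^\beta$ on the core of each active cell of level $r$. Hence
$$\mathbb E_\omega[R-R^*]\gtrsim\ell_r^{\beta+\alpha}\,\bar e,\tag{13}$$
where $\bar e$ is the smallest probability of error in guessing the sign of a uniform active cell of level $r$, given the transcript and these sets.

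Below, $T=C'\Lambda^{C'}$ for a large constant $C'$. In Steps 2 and 3, all scales lie between $(nm)^{-1/q}/(2T)$ and $h_0/T$. For large $C'$, they satisfy the size condition of Lemma 3, and $\Lambda_\ell T^{\alpha-q}$ is as small as we wish.

**Step 1: the entropy barrier.** Use the prior of depth zero at scale $\ell$. It has at least $\ell^{\alpha-d}$ independent signs.

Two output laws of an $\epsilon$-LDP mechanism have Kullback–Leibler divergence at most $\epsilon\wedge\epsilon(e^\epsilon-1)$ [20]. By the chain rule, the transcript carries at most $2n(\epsilon^2\wedge\epsilon)$ nats about the signs. Choose $\ell\asymp1\wedge h_{\rm e}$ with $\ell^{\alpha-d}\ge16n(\epsilon^2\wedge\epsilon)$. The average information per sign is then at most $1/8$. Pinsker's inequality gives $\bar e\ge1/4$, and so
$$\mathcal E_r\ge\mathcal E_\infty\gtrsim(1\wedge h_{\rm e})^{\beta+\alpha}.$$

**Step 2: unlimited rounds.** Suppose $(nm)^{-1/q}\le h\le h_0$ and $\Phi(h,h^\alpha)\gtrsim n$. We show that
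$$\mathcal E_\infty\gtrsim(h/T)^{\beta+\alpha}.\tag{14}$$
Use the prior of depth zero, with $\ell$ equal to $h/T$ rounded down to a power of two. By (3), $\Phi(\ell,\ell^\alpha)\gtrsim T^{q-\alpha}n$.

Fix $\omega$. For each active cell $Q$, let $b_Q=\eta_\omega$, and let $a_Q$ have the sign on $Q$ reversed. Lemma 3 applies with $\eta=\eta_\omega$ and $\bar\ell=\ell$ to every message, given any past. Summing over the users and applying Lemma 6, the average total variation distance between the two transcript laws is at most
$$1/10+O(\Lambda_\ell T^{\alpha-q})\le1/2.$$
Thus $\bar e\ge1/4$, and (14) follows from (13).

Put $D=16^{1/(q-\alpha)}$ and $D'=2D\cdot4^{d/\alpha}$. The bound (14) gives $\mathcal E_r\gtrsim(h_r/T)^{\beta+\alpha}$ in three cases:

- If $n\le\Phi(h_0,h_0^\alpha)$, take $h=h_0$.
- If (4) holds and $r=\infty$, take $h=h_\infty$.
- If (4) holds and $h_{j-1}\le D'h_j$ for some $j\le r$, take $h=h_j$. Then $\Phi(h,h^\alpha)\ge(D')^{-\alpha}n$.

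**Step 3: round elimination.** In the remaining case, $r$ is finite, (4) holds, and $h_{j-1}>D'h_j$ for all $j\le r$. Let $T_j=TD^{r-j}$, and let $\ell_j$ be $h_j/T_j$ rounded down to a power of two. These scales are admissible in Section B.2. By (3) and (4),
$$\Phi(\ell_j,\ell_{j-1}^\alpha)\gtrsim T_j^qT_{j-1}^{-\alpha}n\gtrsim16^{r-j}T^{q-\alpha}n.\tag{15}$$

Let $\Pi_j^\omega$ be the law of the first $j$ rounds under $\eta_\omega$. To *resample* an active cell means to redraw its choice and those of its descendants. Define
$$\Delta_j=\mathbb E\,\mathbb{TV}(\Pi_j^\omega,\Pi_j^{\omega'}),$$
where $\omega$ follows the prior and $\omega'$ is obtained by resampling a uniform active cell of level $j$. Clearly $\Delta_0=0$.

To compare $\Delta_j$ with $\Delta_{j-1}$, generate three configurations.

1. Draw $\omega^0$ from the prior, and choose a uniform active cell $\bar Q$ of level $j-1$.
2. Resample $\bar Q$ to obtain $\omega$. Choose a uniform active cell $Q\subset\bar Q$ of level $j$ in $\omega$.
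3. Resample $Q$ to obtain $\omega'$.

The pair $(\omega,\omega')$ has the law that defines $\Delta_j$. Both $(\omega^0,\omega)$ and $(\omega^0,\omega')$ have the law that defines $\Delta_{j-1}$.

Let $\mathsf K_z^\omega$ be the law of round $j$ given the earlier transcript $z$. Replacing the law of $z$ by $\Pi_{j-1}^{\omega^0}$ in both experiments gives
$$\Delta_j\le2\Delta_{j-1}+\mathbb E\int\mathbb{TV}(\mathsf K_z^\omega,\mathsf K_z^{\omega'})\,\Pi_{j-1}^{\omega^0}(dz).\tag{16}$$

In the last term, $z$ is independent of $(Q,\omega,\omega')$ given $\omega^0$. Given $\omega^0$, the cell $Q$ is uniform on the family $\mathcal C$ of *all* $\ell_j$-cells in the cores of the active cells of level $j-1$. This family has volume $2^{-d}\rho_{j-1}\asymp\ell_{j-1}^\alpha$.

For every $Q\in\mathcal C$, draw $(a_Q,b_Q)$ from the conditional law of $(\eta_\omega,\eta_{\omega'})$ given $(\omega^0,Q)$. By Lemma 4, these functions satisfy the hypotheses of Lemma 3 with $\eta=\eta_{\omega^0}$, $\bar\ell=\ell_{j-1}$ and $\ell=\ell_j$.

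Given $z$, round $j$ consists of at most $n$ independent messages from fixed mechanisms. Lemma 3, subadditivity, Jensen's inequality and (15) bound the last term of (16) by
$$C\sqrt{\frac{n\Lambda_{\ell_r}}{\Phi(\ell_j,\ell_{j-1}^\alpha)}}\lesssim4^{j-r}\sqrt{\Lambda_{\ell_r}T^{\alpha-q}}.$$
Iterating (16) gives
$$\Delta_r\lesssim\sqrt{\Lambda_{\ell_r}T^{\alpha-q}}\sum_{j=1}^r2^{r-j}4^{j-r}.$$
The sum is less than $2$. Hence $\Delta_r\le1/4$ for large $C'$, uniformly in $r$.

Resampling a sign reverses it with probability $1/2$. Even if all other signs are revealed, the testing error is therefore at least $(1-2\Delta_r)/2\ge1/4$. By (13), $\mathcal E_r\gtrsim(h_r/T)^{\beta+\alpha}$. Together with Step 1, this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Put $h_{\rm s}=(Nm^2)^{-1/p}$ and $\Psi(h)=h_*^{1-\lambda}h^\lambda=(h^\alpha/(Nm))^{1/p}$. The $r$-th iterate is $\Psi^r(h)=h_*^{1-\lambda^r}h^{\lambda^r}$. Since $h_*^{p-\alpha}=h_0^qh_{\rm e}^{d-\alpha}$, the value $h_*$ lies between $h_0$ and $h_{\rm e}$. By Theorems 1 and 2, it suffices to show that
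$$h_r\vee h_{\rm e}\asymp h_{\rm s}\vee\Psi^r(h_0)\vee h_{\rm e}.$$

If $n\le\Phi(h_0,h_0^\alpha)$, then (3) gives $h_r=h_0\lesssim h_{\rm e}$. Hence $\Psi^i(h_0)\lesssim h_{\rm e}$ for all $i$. Also $h_{\rm s}\le\Psi(h_0)$, because $mh_0^\alpha\ge1$. Both sides are of order $h_{\rm e}$.

Otherwise $h_{\rm e}\lesssim h_0$, and so $h_*\lesssim h_0$. For $\epsilon\le1$ and $\rho\ge h^d$, the middle term of (1) dominates up to a constant, and $\kappa\asymp\epsilon^2$. Thus (4) gives $h_j\asymp h_{\rm s}\vee\Psi(h_{j-1})$. Iterating,
$$h_r\asymp\Psi^r(h_0)\vee\max_{0\le i<r}\Psi^i(h_{\rm s}).$$
The constants accumulate to at most $C^{1+\lambda+\lambda^2+\cdots}$, which does not depend on $r$. Finally,
$$\Psi^i(h_{\rm s})\le h_{\rm s}\vee h_*\lesssim h_{\rm s}\vee\Psi^r(h_0).$$
Letting $r\to\infty$ covers unlimited rounds. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 5.** *For odd $t$, the function $g_t$ is odd and increasing, and*
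$$\tfrac13\big(1\wedge\sqrt t\,|y|\big)\le|g_t(y)|\le\sqrt t\,|y|.$$

*Proof.* Differentiating the binomial tail gives $g_t'(y)=c_t(1-y^2)^{(t-1)/2}$, where $c_t=t\binom{t-1}{(t-1)/2}2^{1-t}$. This constant is the mean absolute value of a sum of $t$ uniform signs. Khintchine's inequality gives $\sqrt{t/2}\le c_t\le\sqrt t$. For $|y|\le t^{-1/2}$, we have $(1-y^2)^{(t-1)/2}\ge e^{-1/2}$. Integrate, and use monotonicity for larger $|y|$. ∎

The next lemma is a standard consequence of the theory of Hellinger processes [21]. We include a short proof.

**Lemma 6.** *Let $P,P'$ be two laws of $(Z_1,\dots,Z_n)$. Let $H_i^2$ be the squared Hellinger distance between their conditional laws of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Then*
$$\mathbb{TV}(P,P')\le\frac1{10}+200\,\mathbb E_P\sum_iH_i^2.$$

*Proof.* Put $s=1/200$. Let $P''$ use the kernel of $P'$ at step $i$ if $H_1^2+\dots+H_i^2\le s$, and the kernel of $P$ otherwise. Along every path, the squared Hellinger distances between the kernels of $P$ and $P''$ sum to at most $s$. Backward induction, using $(1-x)(1-y)\ge1-x-y$, gives $H^2(P,P'')\le s$.

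The measures $P'$ and $P''$ agree on the event $\{\sum_iH_i^2\le s\}$. Therefore
$$\mathbb{TV}(P,P')\le\sqrt{2s}+P\Big(\sum_iH_i^2>s\Big).$$
Markov's inequality finishes the proof. ∎
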